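# ASYMPTOTIC MEASURABILITY ON NONSEPARABLE METRIC SPACES AND THE CENTRAL LIMIT THEOREM FOR EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The empirical process, regarded as a map into a space of bounded functions with the supremum norm, is usually not Borel measurable (Chibisov [4]). Dudley [6] met this difficulty by requiring the upper and lower integrals of each bounded continuous functional to converge to a common limit. He remarked that the distribution of such a functional becomes more and more precisely defined as the sample grows. The property that the two integrals approach each other, whether or not they converge, is now called *asymptotic measurability*. It is normally obtained as a by-product of tightness. In this paper we ask what it implies by itself, and how fast the two integrals come together.

In §2 we consider maps from Polish probability spaces into a complete metric space. We show that asymptotic measurability forces the compactness condition of [6, Theorem 1] on the part of the sample space where the maps fail to be Borel measurable. No set-theoretic assumption is needed.

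The consequence for empirical measures is drawn in §3. Take any class of square-integrable functions on a Polish probability space for which the empirical process has bounded paths. Then either the process is Borel measurable for every sample size, or *it is asymptotically measurable if and only if the central limit theorem holds*. Nothing is assumed about the measurability of suprema over the class.

The rest of the paper concerns the rate, for Lipschitz functionals and for classes of sets satisfying the usual Suslin condition. We determine the largest gap between the two integrals, asymptotically within a factor 2. For a class of Vapnik–Chervonenkis dimension $V$ it is at most $V/\sqrt n$, and this is sharp. For the $k$-dimensional distribution functions of [6], if the law has a density, it is asymptotic to $\lceil k/2\rceil/\sqrt n$. For lower layers in the uniform unit square it tends to 1.

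It is known that asymptotic tightness and measurable marginals imply asymptotic measurability [18, Lemma 1.5.2]. I know of no earlier converse. For distribution functions, an upper bound of order $n^{-1/2}$ for the gap can be had by smoothing the jumps. For general Vapnik–Chervonenkis classes, the earlier bounds known to me come from Gaussian couplings, such as those of Berthet and Mason [2], whose exponents deteriorate with the dimension.

Several ideas are borrowed. The argument by escaping mass in §2 descends from Alexandroff [1]. Proposition 2 extends to sequences a theorem of Fremlin [8] on a single map. It uses the theorem of Gitik and Shelah [11], which Fremlin and Todorcevic [10] applied to nonmeasurable unions. The free subsamples of §§3–4 are related to the almost everywhere shattered sets of Talagrand [17] and the weakly dense sets of van Handel [12]. Lemma 5 adapts a construction of Mycielski [15].

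## 2. Asymptotic measurability in nonseparable metric spaces

A *standard space* $(\Omega,\beta)$ will be a Polish space with the completion of a Borel measure of total mass at most 1. Masses less than 1 are allowed so that $\beta$ may be replaced by its restriction to a measurable set.

For a bounded real function $T$ on $\Omega$, let $T^*$ be its least measurable majorant and $T_*$ its greatest measurable minorant, both defined almost everywhere. Their integrals are the upper and lower integrals of $T$. Put
$$\operatorname{osc}T=T^*-T_*.$$
Almost everywhere we have
$$\operatorname{osc}(T+U)\le\operatorname{osc}T+\operatorname{osc}U,\qquad \operatorname{osc}(gT)=|g|\operatorname{osc}T$$
for bounded measurable $g$. If $T_l\uparrow T$ pointwise, then $T_l^*\uparrow T^*$ almost everywhere.

Let $(S,\rho)$ be a metric space and $C_b$ the space of bounded continuous real functions on $S$. Let $K^\delta$ denote the open $\delta$-neighborhood of a set $K$. For an arbitrary map $X:\Omega\to S$,
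$$\gamma_X(F)=\int\operatorname{osc}F(X)\,d\beta$$
is a seminorm on $C_b$, bounded by $2\|F\|$.

Maps $X_n:(\Omega_n,\beta_n)\to S$ are *asymptotically measurable* if $\gamma_{X_n}(F)\to0$ for each $F\in C_b$. They *converge weak\** to a Borel measure $\lambda$ if, in addition, $\int F(X_n)^*d\beta_n\to\int F\,d\lambda$ for each $F\in C_b$.

Let $N(X)$ be the essential union of the sets $\{\operatorname{osc}F(X)>0\}$, $F\in C_b$. Every closed set in $S$ is the zero set of some $F\in C_b$. Hence the complement of $N(X)$ is, up to null sets, the largest measurable set on which $X$ is Borel measurable.

**THEOREM 1.** *Let $X_n$ be maps from standard spaces into a complete metric space $S$. If they are asymptotically measurable, then for each $\varepsilon>0$ there is a compact $K\subset S$ such that for all $\delta>0$,*
$$\limsup_{n\to\infty}\ \beta_n^*\{\omega\in N(X_n):X_n(\omega)\notin K^\delta\}\le\varepsilon .\tag{1}$$
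*The converse holds if each $X_n$ is measurable for the σ-field generated by the balls of $S$.*

We need two lemmas and two propositions. The first lemma says that a continuous function can detect both covers of $T$.

**LEMMA 1.** *If $h$ is a continuous real function on the line, then $\operatorname{osc}h(T)\ge|h(T^*)-h(T_*)|$ almost everywhere.*

*Proof.* Suppose $h(T)^*<h(T^*)$ on a set of positive measure. Then there are a number $c$ and a bounded open interval $J$, with $h>c$ on $J$, such that
$$A=\{h(T)^*<c,\ T^*\in J\}$$
has positive measure. Almost everywhere on $A$ we have $T\notin J$ and $T\le T^*$, so $T\le\inf J<T^*$. This contradicts the minimality of $T^*$.

Thus $h(T)^*\ge h(T^*)$, and by symmetry $h(T)^*\ge h(T_*)$. Applying the same to $-h$ completes the proof.

The next lemma magnifies any failure of measurability to a fixed size.

**LEMMA 2.** *For any map $X$ and any continuous $\psi:S\to[0,1]$ there is an $F\in C_b$ with $|F|\le\psi$ and*
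$$\gamma_X(F)\ge\frac19\int_{N(X)}\psi(X)^*\,d\beta .$$

*Proof.* Let $U=\psi(X)$ and $a=\int_{N(X)}U^*d\beta$. We may assume $a>0$.

For $G_1,G_2\in C_b$, the sets
$$\{\operatorname{osc}(G_1+tG_2)(X)=0,\ \operatorname{osc}G_2(X)>0\},\qquad t\in R,$$
are almost disjoint, so one of them is null. For that $t$, the set $\{\operatorname{osc}(G_1+tG_2)(X)>0\}$ is almost everywhere the union of the corresponding sets for $G_1$ and $G_2$. So the sets defining $N(X)$ are closed under finite unions. Hence there is a $G\in C_b$ such that, with $T=G(X)$,
$$\int_{\{\operatorname{osc}T>0\}}U^*\,d\beta>2a/3 .$$

The left side is the limit as $L\to\infty$ of the average over $0\le t\le L$ of
$$\int U^*\,\bigl(1-\cos(t\operatorname{osc}T)\bigr)\,d\beta .$$
Fix a $t$ for which this integral exceeds $2a/3$. Since
$$1-\cos t(u-v)\le|\cos tu-\cos tv|+|\sin tu-\sin tv|,$$
Lemma 1 shows that one of the functions $h(s)=\cos ts$, $h(s)=\sin ts$ satisfies
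$$\int U^*\operatorname{osc}h(T)\,d\beta\ge a/3 .$$

Now $U^*h(T)=Uh(T)+(U^*-U)h(T)$, and the last term is at most $\operatorname{osc}U$ in absolute value. Therefore
$$\gamma_X(\psi\cdot h\circ G)+2\gamma_X(\psi)\ge a/3 .$$
One of $\psi\cdot h\circ G$ and $\psi$ will serve as $F$, Q.E.D.

**PROPOSITION 1.** *Suppose the $X_n$ are asymptotically measurable and $N(X_n)=\Omega_n$ almost everywhere for each $n$. If $G_l\in C_b$ and $G_l\downarrow0$ pointwise, then*
$$\lim_{l\to\infty}\limsup_{n\to\infty}\int G_l(X_n)^*\,d\beta_n=0 .$$

*Proof.* We may assume $G_1\le1$. Suppose the limit exceeds $2\delta>0$, and let $\psi_l=(G_l-\delta)^+$. Each point of $S$ has a neighborhood on which all but finitely many $\psi_l$ vanish. Also, for each $l$,
$$\limsup_n\int\psi_l(X_n)^*d\beta_n>\delta .$$

Let $l(1)=1$. Given $l(j)$, choose $n(j)$, larger than its predecessors, so that the upper integral of $\psi_{l(j)}(X_{n(j)})$ exceeds $\delta$. As $l\to\infty$ we have $\psi_{l(j)}-\psi_l\uparrow\psi_{l(j)}$. So we can choose $l(j+1)>l(j)$ such that, with
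$$\varphi_j=\psi_{l(j)}-\psi_{l(j+1)},$$
the upper integral of $\varphi_j(X_{n(j)})$ still exceeds $\delta$. Lemma 2 gives $F_j\in C_b$ with $|F_j|\le\varphi_j$ and $\gamma_{X_{n(j)}}(F_j)\ge\delta/9$.

For $a\in\ell^\infty$ the sum $F_a=\sum a_jF_j$ is locally finite and bounded by $\|a\|$. Hence $F_a\in C_b$, and the seminorms
$$p_j(a)=\gamma_{X_{n(j)}}(F_a)\le2\|a\|$$
tend to zero for each $a$. Let $e_j$ be the unit vectors. By the Hahn–Banach theorem there are linear forms $u_j$ on $\ell^\infty$ with $|u_j|\le p_j$ and $u_j(e_j)\ge\delta/9$.

Phillips' lemma [16] states that if bounded linear forms $u_j$ on $\ell^\infty$ tend to zero pointwise, then $\sum_i|u_j(e_i)|\to0$. This is a contradiction, Q.E.D.

If there are no real-valued measurable cardinals, the next proposition follows from Marczewski and Sikorski [14]. To avoid that assumption we use two known facts.

(A) A nonzero, finite, atomless measure defined on *all* subsets of a set has a nonseparable measure algebra (Gitik and Shelah [11]; see [9, §543]).

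(B) Suppose no restriction of a finite measure to a set of positive measure has a separable measure algebra. Then for each countably generated sub-σ-field there is a measurable set whose conditional probability given that σ-field is identically $1/2$. This is a case of Maharam's lemma [9, 331B].

**PROPOSITION 2.** *Let $X_n$ be asymptotically measurable maps from standard spaces into a metric space $S$. Suppose that for some free ultrafilter $\mathcal U$ and finite Borel measure $\lambda$,*
$$\lim_{\mathcal U}\int F(X_n)^*d\beta_n=\int F\,d\lambda\qquad\text{for all }F\in C_b .$$
*Then $\lambda$ is concentrated in a closed separable subspace.*

*Proof.* The closure of the union of the ranges of the $X_n$ carries $\lambda$ and has cardinal at most $\mathfrak c$. By the Tietze theorem we may take it to be $S$. Suppose that no closed separable set carries $\lambda$. We first note the following.

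$(*)$ Given countably many finite Borel measures on $S$, there are disjoint nonempty open sets $V_i$, $i\in I$, each null for all these measures, whose union $V$ has $\lambda(V)>0$.

Indeed, by Stone's theorem $S$ has a base which is a countable union of disjoint families. Only countably many base sets are charged by the given measures. Choose a point in each of these, and let $S_0$ be the closure of the chosen points. Then $S\setminus S_0$ has positive $\lambda$-measure and is a union of uncharged base sets. One of the countably many families now gives $(*)$.

Apply $(*)$ first to $\lambda$ itself. Then $T\mapsto\lambda(\bigcup_{i\in T}V_i)$ is a nonzero measure on all subsets of $I$ which vanishes on points. Such a measure is atomless, as one sees by embedding $I$ in $[0,1]$ and bisecting. After multiplication by a constant, it can therefore be mapped onto any given finite Borel measure on a Polish space. Taking images, we obtain for each $n$ a countably additive extension $Q_n$ of $\beta_n$ to all subsets of $\Omega_n$.

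Let $\lambda_n=Q_n\circ X_n^{-1}$, and apply $(*)$ afresh, this time to the $\lambda_n$. Let $\psi(s)=\min(1,\rho(s,S\setminus V))$. For $T\subset I$, let $F_T$ equal $\psi$ on $\bigcup_{i\in T}V_i$ and 0 elsewhere. Each $F_T$ is continuous, and
$$m_n(T)=\int F_T\,d\lambda_n$$
defines a measure on all subsets of $I$ which vanishes on points. Since $m_n(I)$ lies between the lower and upper integrals of $\psi(X_n)$,
$$\lim_{\mathcal U}m_n(I)=\int\psi\,d\lambda>0 .\tag{2}$$

The measure $m=\sum2^{-n}m_n$ is atomless, and (A) applies to each of its nonzero restrictions. By (B) we can choose sets $T_\alpha\subset I$, $\alpha<\omega_1$, each having conditional $m$-probability $1/2$ given the earlier ones and all the densities $dm_n/dm$. Write $F_\alpha$ for $F_{T_\alpha}$. For $\alpha\ne\alpha'$ and every $n$,
$$\int|F_\alpha(X_n)-F_{\alpha'}(X_n)|\,dQ_n=m_n(T_\alpha\triangle T_{\alpha'})=m_n(I)/2 .$$
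Consequently
$$\int|F_\alpha(X_n)^*-F_{\alpha'}(X_n)^*|\,d\beta_n\ge m_n(I)/2-\gamma_{X_n}(F_\alpha)-\gamma_{X_n}(F_{\alpha'}).$$

Since $L^1(\beta_n)$ is separable, for each $n$ only countably many $\alpha$ can satisfy $\gamma_{X_n}(F_\alpha)<m_n(I)/8$. Thus there is a single $\alpha$ with
$$\gamma_{X_n}(F_\alpha)\ge m_n(I)/8\qquad\text{for all }n.$$
Asymptotic measurability gives $m_n(I)\to0$, contradicting (2), Q.E.D.

In particular, a weak\* limit of a sequence of maps on standard spaces is always concentrated in a separable subspace. Taking a constant sequence, we recover the fact [8] that a Borel measurable map on a standard space is almost everywhere separably valued.

*Proof of Theorem 1.* Suppose the $X_n$ are asymptotically measurable. Restricting $\beta_n$ to $N(X_n)$, we may assume $N(X_n)=\Omega_n$.

For each free ultrafilter $\mathcal U$, the functional
$$F\mapsto\lim_{\mathcal U}\int F(X_n)^*d\beta_n$$
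is positive, and it is linear by asymptotic measurability. By Proposition 1 and the Daniell–Stone theorem it is the integral for a finite Borel measure $\lambda_{\mathcal U}$. By Proposition 2 this measure is concentrated in a separable subspace.

For $A\subset S$ put $\varphi_{A,\delta}(s)=\min(1,\rho(s,A)/\delta)$. We claim that for any $\eta,\delta>0$ there is a finite $A$ with
$$\limsup_n\int\varphi_{A,\delta}(X_n)^*\,d\beta_n\le\eta .$$
Otherwise, for each finite $A$, the set of $n$ for which the integral exceeds $\eta$ is infinite. These sets decrease as $A$ increases, so they all belong to one free ultrafilter $\mathcal U$. Then $\int\varphi_{A,\delta}\,d\lambda_{\mathcal U}\ge\eta$ for every finite $A$. This is impossible for a measure concentrated in a separable subspace.

Choose such a set $A_r$ for $\eta=\varepsilon/2^r$ and $\delta=1/r$, $r=1,2,\dots$. The set
$$K=\bigcap_r\{s:\rho(s,A_r)\le1/r\}$$
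is compact, since $S$ is complete, and $\lambda_{\mathcal U}(S\setminus K)\le\varepsilon$ for every $\mathcal U$. We may add a point to make $K$ nonempty.

Given $\delta>0$, take $\mathcal U$ along which the upper integral of $\varphi_{K,\delta}(X_n)$ tends to its upper limit. That limit is $\int\varphi_{K,\delta}\,d\lambda_{\mathcal U}\le\varepsilon$, and (1) follows.

For the converse, let $F\in C_b$ and take $K$ as in (1). Cover $K$ by finitely many open balls on each of which $F$ varies by at most $\varepsilon$. Their union contains some $K^\delta$. Since the inverse images of the balls are measurable, $\operatorname{osc}F(X_n)\le\varepsilon$ almost everywhere on those inverse images. Also $\operatorname{osc}F(X_n)=0$ almost everywhere off $N(X_n)$. Hence $\limsup\gamma_{X_n}(F)\le\varepsilon+2\varepsilon\|F\|$, Q.E.D.

**COROLLARY.** *Let $X_n$ be maps from standard probability spaces into a complete metric space, with $\beta_n(N(X_n))\to1$. They are asymptotically measurable if and only if every subsequence has a further subsequence converging weak\* to a tight Borel probability measure.*

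*Proof.* "If" is clear. For "only if", Theorem 1 gives asymptotic tightness. An asymptotically tight and asymptotically measurable sequence has a subsequence converging to a tight Borel law [18, Theorem 1.3.9].

## 3. Empirical measures on Polish spaces

Let $(\mathcal X,P)$ be a standard probability space. Let $\mathcal F$ be any class of $P$-integrable functions such that
$$\sup_{f\in\mathcal F}\Big|f(x)-\int f\,dP\Big|<\infty\qquad\text{for each }x .$$
Then $\xi(x)=\delta_x-P$ defines a map of $\mathcal X$ into the Banach space $\ell^\infty(\mathcal F)$. On $(\mathcal X^n,P^n)$, with probability and expectation written $\Pr$ and $E$, put
$$P_n=(\delta_{x_1}+\dots+\delta_{x_n})/n,\qquad\nu_n=\sqrt n\,(P_n-P).$$
A class $\mathcal F\subset L^2(P)$ is a *Donsker class* if $\nu_n$ converges weak\* to a tight Borel law, necessarily Gaussian.

If $\xi$ is Borel measurable, it is almost surely separably valued, and so every $\nu_n$ is Borel measurable. The main theorem covers all other cases.

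**THEOREM 2.** *Suppose $\xi$ is not Borel measurable.*

(a) *If $\mathcal F\subset L^2(P)$, then $\nu_n$ is asymptotically measurable if and only if $\mathcal F$ is a Donsker class.*

(b) *$P_n-P$ is asymptotically measurable if and only if $\|P_n-P\|\to0$ in outer probability.*

*Proof.* In both parts "if" is immediate. Let $Z=\xi(x_1)+\dots+\xi(x_n)$, and let $M$ be the complement of $N(Z)$ in $\mathcal X^n$. On $M$ the map $Z$ is Borel measurable. By Proposition 2 it is therefore an almost everywhere limit of measurable simple functions there.

By Fubini's theorem, for almost all $(x_2,\dots,x_n)$ the same is true of
$$x_1\mapsto\xi(x_1)=Z-\xi(x_2)-\dots-\xi(x_n)$$
on the corresponding section of $M$. That section thus meets $N(\xi)$ in a null set. Arguing likewise for each coordinate, we get
$$\Pr(M)\le\bigl(1-P(N(\xi))\bigr)^n\to0 .$$
The set $N(Z)$ is unchanged when $Z$ is multiplied by a nonzero constant. So the Corollary applies to both $\nu_n$ and $P_n-P$.

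A tight Borel law on $\ell^\infty(\mathcal F)$ is determined by its finite-dimensional marginals [18, Lemma 1.5.3]. In (a), the finite-dimensional central limit theorem therefore shows that all subsequential limits coincide, so $\nu_n$ converges weak\*. In (b), the law of large numbers shows that all of them are the unit mass at 0. Weak\* convergence to a constant is convergence in outer probability, Q.E.D.

From now on $\mathcal F$ consists of the indicators of a class $\mathcal C$ of sets. Distinct values of $\xi$ are then at distance 1. So $\xi$ is Borel measurable only if $P$ is concentrated on countably many sets, none of which is cut by a member of $\mathcal C$.

In particular, Theorem 2 applies whenever $\mathcal C$ separates points and $P$ is not purely atomic. Some such restriction is needed. For the class of all sets of integers, with point masses $p_j$, every $\nu_n$ is Borel measurable, but the class is Donsker only if $\sum\sqrt{p_j}<\infty$ (the Borisov–Durst theorem; see [7]).

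We turn to the rate. Let
$$\Delta_n=\sup_F\ \bigl(E\,F(\nu_n)^*-E\,F(\nu_n)_*\bigr),$$
the supremum being over bounded $F$ on $\ell^\infty(\mathcal C)$ with Lipschitz constant at most 1.

Call $\mathcal C$ a *Suslin class* if it is the family of sections of a Borel subset of $\mathcal X\times Y$, where $Y$ is an analytic space. Sets of samples defined by the existence of a member of $\mathcal C$ with a given trace are then analytic, hence universally measurable.

For $x,y\in\mathcal X^m$, say that $C$ *splits* $(x,y)$ if for every $i$ exactly one of $x_i,y_i$ lies in $C$. Call $x$ *free* if, for $P^m$-almost every $y$, some $C\in\mathcal C$ splits $(x,y)$. Subtuples of free tuples are free. Let $D_n$ be the size of the largest free subtuple of the sample $(x_1,\dots,x_n)$, or 0 if there is none.

**THEOREM 3.** *Let $\mathcal C$ be a Suslin class. For each bounded $F$ with Lipschitz constant at most 1, $\operatorname{osc}F(\nu_n)\le D_n/\sqrt n$ almost surely. Moreover,*
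$$\max_{m\ge1}\ \lceil m/2\rceil\Pr(D_n\ge m)\ \le\ \sqrt n\,\Delta_n\ \le\ ED_n .\tag{3}$$
*Unless all $D_n$ vanish almost surely, $\liminf\sqrt n\,\Delta_n/ED_n\ge1/2$. If $\mathcal C$ has Vapnik–Chervonenkis dimension $V$, then $D_n\le V$ almost surely, and so $\Delta_n\le V/\sqrt n$.*

Thus in the last case $F(\nu_n)$ is almost surely within $V/(2\sqrt n)$ of a random variable, for every $n$ and every $P$.

The next theorem gives exact constants. A *lower layer* is a closed set in $R^k$ which contains, with each of its points, all points below it in the coordinatewise order.

**THEOREM 4.** (a) *Let $\mathcal C$ be the class of orthants $C_t=\{s\in R^k:s_j<t_j\text{ for all }j\}$. Then $\Delta_n\le k/\sqrt n$ for every $P$. If $P$ has a density, then $\sqrt n\,\Delta_n\le\lceil k/2\rceil$ for all $n$, and*
$$\lim_{n\to\infty}\sqrt n\,\Delta_n=\lceil k/2\rceil .$$

(b) *Let $\mathcal C$ be the class of lower layers in $R^k$, and let $P$ have a density. If $w_n$ is the size of the largest antichain in the sample, then for every $n$,*
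$$\sqrt n\,\Delta_n=E\lceil w_n/2\rceil .$$
*For the uniform law on the unit square, $\Delta_n\to1$.*

(c) *For the class of subsets of $[0,1]$ with at most $V$ points, and Lebesgue measure, $\Delta_n=V/\sqrt n$ for all $n\ge V$.*

Theorem 3 will be proved in §4 and Theorem 4 in §5.

## 4. Free subsamples

For $x,y\in\mathcal X^n$ let
$$d(x,y)=\max_{C\in\mathcal C}\Big|\sum_{i=1}^n\bigl(1_C(x_i)-1_C(y_i)\bigr)\Big|=\sqrt n\,\|\nu_n(x)-\nu_n(y)\| .$$
This is an integer-valued pseudometric. Call a real function $T$ on $\mathcal X^n$ *admissible* if $|T(x)-T(y)|\le d(x,y)$ for all $x,y$. By the extension theorem for Lipschitz functions, the admissible functions are exactly the functions $\sqrt n\,F(\nu_n)$ with $F$ as in the definition of $\Delta_n$. Hence
$$\sqrt n\,\Delta_n=\sup\{E\operatorname{osc}T:T\text{ admissible}\}.$$

**LEMMA 3.** *If $d$ is universally measurable and $T$ is admissible, then $T^*(x)-T_*(y)\le d(x,y)$ for $P^n\times P^n$-almost all $(x,y)$.*

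*Proof.* For each $y$, the function $T(y)+d(\cdot,y)$ is a measurable majorant of $T$. Hence
$$g(y)=\operatorname*{ess\,sup}_x\,\bigl(T^*(x)-d(x,y)\bigr)\le T(y).$$
By Fubini's theorem $g$ is measurable, so $g\le T_*$ almost surely, Q.E.D.

For the rest of this section $\mathcal C$ is a Suslin class. Take increasingly fine finite Borel partitions $\Pi_j$ of $\mathcal X$ which generate the Borel sets. Given a sample $x$, draw each $x_i'$ independently from $P$ conditioned on the cell of $\Pi_j$ containing $x_i$. Let $\pi_j$ be the law of $(x,x')$, for any sample size.

The *cube* of $(x,x')$ consists of the tuples $z$ with $z_i\in\{x_i,x_i'\}$ for all $i$, called its *corners*. We use three properties.

(I) $\pi_j$ is absolutely continuous with respect to the product of its marginals.

(II) $\pi_j$ is invariant under exchanging any $x_i$ with $x_i'$. Thus each pair of opposite corners has law $\pi_j$.

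(III) For each measurable set $B$ of tuples, the probability that the cube meets both $B$ and its complement tends to 0 as $j\to\infty$.

For (III), approximate $B$ in measure by a union of products of cells, and note that each corner has the same law as $x$.

**LEMMA 4.** (a) *As $j\to\infty$, the $\pi_j$-probability that $x\in\mathcal X^m$ is not free, while some $C\in\mathcal C$ splits $(x,x')$, tends to 0.*

(b) *Almost every free tuple is shattered by $\mathcal C$.*

*Proof.* If $C$ splits $(x,x')$, then every pattern of membership in $C$ occurs at some corner of the cube.

(a) For $y\in\mathcal X^m$, let $B_y$ be the set of $x$ such that no member of $\mathcal C$ splits $(x,y)$. By the remark just made, $B_y$ does not contain the cube of any split pair. So by (III),
$$\pi_j\{x\in B_y,\ (x,x')\text{ is split}\}\to0 .$$
If $y^1,y^2,\dots$ are independent with law $P^m$, each tuple which is not free lies almost surely in some $B_{y^l}$. By Fubini's theorem we can fix a sequence for which the sets $B_{y^l}$ cover almost all such tuples. Finitely many of them cover all but an arbitrarily small measure, and (a) follows.

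(b) Fix a pattern in $\{0,1\}^m$. Let $B$ be the set of free tuples on which no member of $\mathcal C$ has this pattern. Again $B$ contains the cube of no split pair. By (I), $(x,x')$ is almost surely split when $x\in B$. So (III) gives $P^m(B)=0$, Q.E.D.

**LEMMA 5.** *Let $1\le m\le n$. Every compact set $K\subset\{D_n\ge m\}$ of positive probability contains $\mathfrak c$ points at mutual $d$-distance at least $m$.*

*Proof.* Let $R=\{(x,y):d(x,y)\ge m\}$. We first show that for each measurable $B\subset K$ of positive probability,
$$(P^n\times P^n)\bigl(R\cap(B\times B)\bigr)>0 .\tag{4}$$
Shrinking $B$, we may assume that one fixed set of $m$ indices gives a free subtuple throughout $B$. By (I) and (III), for large $j$ there is positive $\pi_j$-probability that the whole cube lies in $B$ and that some $C$ splits these $m$ pairs. In that event choose opposite corners $z,z'$ with $1_C(z_i)\ge1_C(z_i')$ for all $i\le n$. Then $d(z,z')\ge m$, and (4) follows from (II) and (I).

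We now attach a compact set $H_v\subset R$ to each node $v$ of the infinite binary tree. Suppose this has been done for the internal nodes of a finite binary subtree. Call a family $(x^s)$ of points of $K$, indexed by its leaves, *good* if $(x^s,x^t)\in H_v$ whenever $s$ descends from the left child of $v$ and $t$ from the right child. We keep the product measure of the good families positive. For the tree with one leaf it is $P^n(K)$.

Give a leaf $s$ two children. For a set of positive measure of values at the other leaves, the values of $x^s$ completing a good family form a set of positive measure. By (4) and Fubini's theorem, the families on the enlarged tree which satisfy the old conditions and have $(x^{s0},x^{s1})\in R$ have positive measure. By inner regularity this remains true when $R$ is replaced by a suitable compact $H_s\subset R$. Treating the nodes level by level defines all the $H_v$.

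Finally, consider families $(x^\sigma)$ in $K$ indexed by the infinite branches. Require $(x^\sigma,x^\tau)\in H_v$ whenever $\sigma$ and $\tau$ part at $v$, with $\sigma$ going left. These are closed conditions, and any finite number of them can be satisfied. By Tychonoff's theorem they can all be satisfied, Q.E.D.

*Proof of Theorem 3.* Let $T$ be admissible. Apply Lemma 4(a) to each set of indices. With $\pi_j$-probability tending to 1, every set of pairs $(x_i,x_i')$ split by one member of $\mathcal C$ comes from a free subtuple of $x$. In that event $d(x,x')\le D_n(x)$, and by Lemma 3 and (I),
$$T^*(x)-T_*(x')\le D_n(x).$$
By (III), $T_*(x')-T_*(x)\to0$ in $\pi_j$-probability. Hence $\operatorname{osc}T\le D_n$ almost surely. This proves the first assertion and the upper bound in (3). The last assertion follows from Lemma 4(b).

For the lower bound, let $W=\{D_n\ge m\}$ have positive probability. List its compact subsets of positive probability as $K_\alpha$, $\alpha<\mathfrak c$. Choose recursively points $a_\alpha,b_\alpha\in K_\alpha$, each at distance at least $m/2$ from all points chosen before it. This is possible because fewer than $\mathfrak c$ points have been chosen, and each is at distance less than $m/2$ from at most one of the points given by Lemma 5.

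Let $T(x)=\inf_\alpha d(x,a_\alpha)$, an admissible function. Then $T(a_\alpha)=0$, and $T(b_\alpha)\ge\lceil m/2\rceil$ since $d$ is integer-valued. Every measurable subset of $W$ of positive probability contains points of both kinds. Thus $\operatorname{osc}T\ge\lceil m/2\rceil$ almost surely on $W$, which proves (3).

It remains to compare the two sides of (3). Let $D\le\infty$ be the supremum of the $m$ for which free $m$-tuples have positive probability. Along an infinite sample $D_n\uparrow D$ almost surely, as one sees by considering disjoint blocks. If $1\le D<\infty$, take $m=D$ in (3).

If $D=\infty$, note that deleting an observation lowers $D_n$ by at most 1, and that at most $D_n$ observations can lower it. The Efron–Stein inequality [3, Chapter 3] gives $\operatorname{Var}D_n\le ED_n$. So $D_n/ED_n\to1$ in probability, and we take $m=\lfloor(1-\varepsilon)ED_n\rfloor$ with $\varepsilon$ arbitrarily small. In either case $\liminf\sqrt n\,\Delta_n/ED_n\ge1/2$, Q.E.D.

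## 5. Proof of Theorem 4

In (a) and (b), $d(x,y)$ depends only on the order relations among the coordinates of $x$ and $y$. It is therefore Borel measurable, and Lemma 3 applies. Write $x_{ij}$ for the $j$th coordinate of $x_i$.

When $P$ has a density $p$, we use the following observation.

$(**)$ Suppose that for almost every $x\in R^{nk}$ there is an open orthant $O$ of $R^{nk}$, with vertex $x$, such that $d(x,y)\le r(x)$ for all $y\in O$ close enough to $x$. Then $\operatorname{osc}T\le r$ almost surely for every admissible $T$.

Indeed, almost every $x$ is a density point of $\{p>0\}^n$ and a point of approximate continuity of $T_*$. Almost every $x$ also satisfies the inequality of Lemma 3 for Lebesgue-almost all $y\in\{p>0\}^n$. For such an $x$ we can let $y\to x$ within $O$, through points satisfying that inequality, so that $T_*(y)\to T_*(x)$. This gives $(**)$.

In applying $(**)$ we may assume that for each $j$ the numbers $x_{1j},\dots,x_{nj}$ are distinct.

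(a) The orthants form a Suslin class of Vapnik–Chervonenkis dimension $k$, so Theorem 3 gives $\Delta_n\le k/\sqrt n$.

Now let $P$ have a density. Define $O$ by $y_{ij}>x_{ij}$ for $j\le\lceil k/2\rceil$ and $y_{ij}<x_{ij}$ for the other $j$. If $x_i\in C_t$ and $y_i\notin C_t$, then $x_{ij}<t_j\le y_{ij}$ for some $j\le\lceil k/2\rceil$. For $y$ close to $x$, each $j$ can serve for only one $i$. Similarly, at most $\lfloor k/2\rfloor$ indices have $y_i\in C_t$ and $x_i\notin C_t$. Hence $d(x,y)\le\lceil k/2\rceil$, and $(**)$ gives the upper bound.

For the lower bound, consider $k$-tuples with $x_{ii}>x_{li}$ whenever $l\ne i$. We show that they are free. For almost every $y$ we have $y_{ij}\ne x_{jj}$ for all $i,j$. Put $t_j=x_{jj}\pm\varepsilon$, with $\varepsilon$ small. Whether $y_i\in C_t$ does not depend on the signs, while $x_i\in C_t$ exactly when the $i$th sign is positive. So some choice of signs splits $(x,y)$.

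These tuples have positive probability. For if $z$ is a density point of $\{p>0\}$, each of the $k$ sets
$$\{s:s_i>z_i,\ s_j<z_j\text{ for }j\ne i\}$$
has positive probability, and we may take $x_i$ in the $i$th set. Thus $\Pr(D_n\ge k)\to1$, and (3) completes the proof of (a).

(b) By Dilworth's theorem [5], the sample is a union of $w_n$ chains. Define $O$ by increasing all coordinates of the points in $\lceil w_n/2\rceil$ of the chains and decreasing all coordinates of the other points.

Let $y\in O$ be close to $x$. If $x_i$ lies below $x_l$, with $i\ne l$, then both $x_i,y_i$ lie below both $x_l,y_l$. So a lower layer separates $x_i$ from $y_i$ for at most one $i$ in each chain. The difference $1_C(x_i)-1_C(y_i)$ is nonnegative on the chains moved up and nonpositive on the others. Hence $d(x,y)\le\lceil w_n/2\rceil$, and $(**)$ gives the upper bound.

For the lower bound, let $H$ be a Bernstein set in the line, so that both $H$ and its complement meet every set of positive Lebesgue measure. By Fubini's theorem, $A=(R\setminus H)^{nk}$ and $B=H^{nk}$ both have outer probability 1. Let $T=d(\cdot,A)$.

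Take $y\in A$, and $x\in B$ with distinct coordinates as above. Let $C$ be the lower layer generated by a largest antichain of $x$, and let $C'=C-(\varepsilon,\dots,\varepsilon)$. For small $\varepsilon$, the only points of $x$ or $y$ in $C\setminus C'$ are those of the antichain. The sums in the definition of $d(x,y)$ for $C$ and for $C'$ therefore differ by $w_n(x)$. So $d(x,y)\ge\lceil w_n(x)/2\rceil$.

It follows that $T_*=0$ and $T^*\ge\lceil w_n/2\rceil$ almost surely. This proves the formula for $\Delta_n$.

For the uniform law on the square, $w_n$ is the length of the longest decreasing subsequence of a uniform random permutation. By Logan and Shepp [13] and Vershik and Kerov [19], $Ew_n/\sqrt n\to2$. Hence $\Delta_n\to1$.

(c) The class is Suslin and has dimension $V$, so $\Delta_n\le V/\sqrt n$. If $x\in H^n$ has distinct entries and $y\in(R\setminus H)^n$, a set consisting of $V$ entries of $x$ shows that $d(x,y)\ge V$. The distance to $([0,1]\setminus H)^n$ is thus an admissible function with oscillation at least $V$ almost surely. The proof of Theorem 4 is complete.

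*Note.* Lipschitz functionals would not suffice in Theorem 2(a). Divide $[0,1)$, with Lebesgue measure, into intervals of lengths $p_j$ with $\sum\sqrt{p_j}=\infty$. Let $\mathcal C$ consist of all unions of these intervals together with all sets $[0,t)$. If $x_1\ne x_2$ are interior points of the intervals and $y$ is close to $x=(x_1,x_2)$, no member of $\mathcal C$ splits $(x,y)$. Hence $D_n\le1$ and $\Delta_n\le1/\sqrt n$. But $\mathcal C$ separates points and is not a Donsker class. So by Theorem 2 there is a bounded continuous functional whose upper and lower integrals do not come together.

In Theorems 1 and 2, the assumption that the sample spaces are Polish was used only through Proposition 2. Under the set-theoretic assumption with which [6] begins, that finite Borel measures on metric spaces are concentrated in separable subspaces, both theorems therefore hold on arbitrary probability spaces.
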